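\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\alg}[1]{\mathcal{#1}}
\newcommand{\FLew}{\ensuremath{\mathrm{FL_{ew}}}}
\newcommand{\SAT}{\ensuremath{\mathrm{SAT}}}
\newcommand{\SATPOS}{\ensuremath{\mathrm{SATPOS}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\DP}{\ensuremath{\mathrm{DP}}}
\newcommand{\stL}{[0,1]_{\text{\rm\L}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lem}{\le_{\mathrm m}}
\newcommand{\eqm}{\equiv_{\mathrm m}}
\newcommand{\leT}{\le_{\mathrm T}}
\newcommand{\eqT}{\equiv_{\mathrm T}}
\newcommand{\aff}{\operatorname{aff}}

\begin{document}

\title{The degrees of term satisfiability in $\FLew$-algebras}
\author{Claude}
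\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satisfiability and positive satisfiability of terms are known to be $\NP$-hard in every nontrivial $\FLew$-algebra.
We determine exactly which polynomial-time many-one degrees the two problems have as the algebra ranges over all nontrivial $\FLew$-algebras, finite or infinite.
The answer is given in terms of nondeterministic conjunctive reductions.
The degrees of satisfiability are those closed under reductions with a least set of queries; the degrees of positive satisfiability are those closed under reductions with at most one query.
Any degree of the first kind occurs together with any degree of the second kind in a single MTL-algebra.
For nontrivial chains, the possible degrees of either problem are those with both closure properties, and each of them is realized by a left-continuous t-norm.
Every polynomial-time Turing degree above $\NP$ contains the satisfiability problem of an MV-algebra.
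On the other hand, unless the polynomial hierarchy collapses, neither problem is ever $\DP$-complete, and satisfiability can be $\Pi^p_2$-complete in an MV-algebra but not in a chain.
\end{abstract}

\section{Introduction}

This work asks which computational problems are, up to polynomial-time equivalence, term satisfiability problems of $\FLew$-algebras.
These algebras interpret the full Lambek calculus with exchange and weakening, and they include Boolean algebras, Heyting algebras and MV-algebras.
Following Hanikov\'a and Savick\'y \cite{HS}, we attach two sets of terms to an $\FLew$-algebra $\alg A$.
The set $\SAT(\alg A)$ consists of the terms that take the value $1$ under some assignment in $\alg A$, and $\SATPOS(\alg A)$ of those that take a value other than $0$.

In the familiar algebras both problems are $\NP$-complete.
This is Cook's theorem \cite{Cook} for the two-element Boolean algebra and Mundici's theorem \cite{Mundici} for the standard MV-algebra.
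H\'ajek \cite{Hajek98} treats the standard G\"odel and product algebras, and Hanikov\'a all algebras given by continuous t-norms (see \cite{Handbook}).
The recent papers \cite{HJ,HMV} study related problems for a pointed group of reals and for MV-algebras.
As to algebras in general, both problems are $\NP$-hard whenever $\alg A$ is nontrivial \cite{Handbook,HS}.
It is also shown in \cite{HS} that there are continuum many problems of either kind, so that most of them are undecidable.

These results do not say which complexities occur.
Is $\NP$-hardness the only restriction?
Does the complexity of one of the problems constrain that of the other?
Does it matter whether the algebra is linearly ordered?

We answer all three questions by describing the many-one degrees in full.
Consider a nondeterministic polynomial-time machine that guesses a set of queries to a set $X$ and accepts if all of them are answered positively.
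If $X$ is one of the two problems for a nontrivial chain, then every problem accepted in this way reduces back to $X$ by a deterministic polynomial-time many-one reduction.
In an arbitrary nontrivial algebra, each problem retains one half of this property.
Satisfiability retains it for machines that have a least set of queries on each input on which they produce any.
Positive satisfiability retains it for machines that make at most one query in each computation.
The two halves reflect the fact that $\SAT$ takes direct products to intersections, while $\SATPOS$ takes them to unions.
We prove that these necessary conditions are also sufficient, and that the two degrees can be prescribed independently if the algebra need not be a chain.

The reductions in question go back to Ladner, Lynch and Selman \cite{LLS}; see also Selman's work \cite{Selman} on polynomial-time enumeration reducibility.
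The closest earlier realization result known to us is that of Bodirsky and Grohe \cite{BG}: every decision problem is polynomial-time Turing equivalent to the constraint satisfaction problem of some infinite relational structure.
There the relations may be chosen freely.
Here the signature and the variety are fixed, the equivalence is many-one, and some $\NP$-hard degrees are omitted.
The standard techniques that enter the proofs are credited where they are used.

\medskip
{\bf Paper structure overview.}
Section~\ref{s:prelim} collects facts on $\FLew$-algebras and linear systems.
Section~\ref{s:machines} introduces three closure properties of decision problems, and Section~\ref{s:closure} establishes them for satisfiability problems (Corollary~\ref{c:necessary}).
Section~\ref{s:MV} encodes an arbitrary set of strings in a rational MV-chain.
It also answers the first unsolved problem of \cite{HS}, on subalgebras generated by reciprocals of primes (Corollary~\ref{c:primes}).
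Section~\ref{s:tnorm} gives an encoding in left-continuous t-norms.
Section~\ref{s:degrees} contains the main results, for chains (Theorem~\ref{t:chains}) and for all nontrivial algebras (Theorem~\ref{t:main}).
Section~\ref{s:classes} applies them to particular complexity classes.
It also shows, without complexity-theoretic assumptions, that neither kind of degree includes the other and that independence fails for chains.

\section{Preliminaries}\label{s:prelim}

An \emph{$\FLew$-algebra} is an algebra $\alg A=\langle A,\cdot,\to,\wedge,\vee,0,1\rangle$ in which $\langle A,\wedge,\vee,0,1\rangle$ is a bounded lattice, $\langle A,\cdot,1\rangle$ is a commutative monoid, and $x\cdot y\le z$ iff $x\le y\to z$.
Our general reference is \cite{GJKO}.
We write $\neg x$ for $x\to0$ and $x\equiv y$ for $(x\to y)\cdot(y\to x)$.
Multiplication distributes over joins, and one has $x\cdot y\le x\wedge y$ and $x\cdot\neg x=0$.
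Empty products and meets are $1$, and the empty join is $0$.

A \emph{chain} is a linearly ordered $\FLew$-algebra, and \emph{MTL-algebras} form the variety generated by chains.
A chain is \emph{standard} if its lattice is the real interval $[0,1]$; the multiplications of standard chains are the left-continuous t-norms.
The standard MV-algebra $\stL$ has the operations $r\odot s=\max(0,r+s-1)$ and $r\Rightarrow s=\min(1,1-r+s)$, and it generates the variety of \emph{MV-algebras}.
Its subalgebras are the sets $G\cap[0,1]$, where $G$ is a subgroup of $\RR$ containing $1$ \cite{CDM}.

The following is immediate from the definitions.

\begin{fact}[{\cite[Section 3]{HS}}]\label{f:products}
If $\alg B$ embeds in $\alg A$, then $\SAT(\alg B)\subseteq\SAT(\alg A)$ and $\SATPOS(\alg B)\subseteq\SATPOS(\alg A)$. Moreover,
\[
\SAT\Bigl(\prod_i\alg A_i\Bigr)=\bigcap_i\SAT(\alg A_i),\qquad
\SATPOS\Bigl(\prod_i\alg A_i\Bigr)=\bigcup_i\SATPOS(\alg A_i).
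\]
\end{fact}

We also need the usual decomposition along complemented elements.

\begin{fact}\label{f:decomposition}
Let $\alg A$ be nontrivial and let $b_1,\dots,b_k\in A$ satisfy $b_i\vee\neg b_i=1$.
Then $\alg A$ is isomorphic to a finite product of nontrivial algebras in which every coordinate of every $b_i$ is $0$ or $1$.
\end{fact}

\begin{proof}
Suppose $b\vee\neg b=1$.
The congruence filters $F$ and $F'$ generated by $b$ and by $\neg b$ intersect in $\{1\}$, because $b^n\vee(\neg b)^n=(b\vee\neg b)^n=1$.
So the canonical map $\alg A\to\alg A/F\times\alg A/F'$ is injective.
It sends $(b\cdot x)\vee(\neg b\cdot y)$ to $(x/F,y/F')$, so it is onto, and it sends $b$ to $(1,0)$.
Iterate, and omit trivial factors.
\end{proof}

Let $W$ be the set of all binary strings.
Decision problems are subsets of $W$, integers are written in binary, and a string that does not code a term is read as the term $0$.
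For $w\in W$, let $m(w)$ be the positive integer with binary expansion $1w$.
The symbols $\lem$ and $\leT$ denote \emph{polynomial-time} many-one and Turing reducibility, with equivalences $\eqm$ and $\eqT$.
Unless stated otherwise, degrees, hardness and completeness refer to $\lem$.

A \emph{cell} is a nonempty set $P\subseteq\RR^n$ given by a finite system of linear equations and strict linear inequalities with integer coefficients.
It is open in the affine space $\aff P$ given by the equations alone.
Hence a linear form is constant on $P$ iff it is constant on $\aff P$.
For a form with integer coefficients, Gaussian elimination tests this in polynomial time and finds the constant value, which is rational.

Solvability of such systems is decidable in polynomial time \cite{Schrijver}.
Given a Boolean combination $F$ of linear equations and inequalities, a machine can therefore guess, for each of them, which of $<$, $=$, $>$ holds between its two sides.
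It can then check that the guess makes $F$ true and defines a cell.
The cells so obtained have as their union the set defined by $F$.
We call this \emph{guessing a cell of $F$}.

\section{On query machines and closed sets}\label{s:machines}

\begin{definition}
A \emph{query machine} is a nondeterministic polynomial-time machine $N$ each of whose computations either rejects or outputs a finite subset of $W$.
Let $N(v)$ be the family of its outputs on input $v$.
The \emph{operator} of $N$ is the map
\[
\Phi(X)=\{v\in W\mid Q\subseteq X\text{ for some }Q\in N(v)\}\qquad(X\subseteq W).
\]
The machine, and its operator, are said to be
\begin{itemize}
\item of \emph{type $\cap$} if every nonempty $N(v)$ has a least element under inclusion;
\item of \emph{type $\cup$} if every output has at most one element.
\end{itemize}
A set $X$ is \emph{closed} if $\Phi(X)\lem X$ for every operator $\Phi$.
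It is \emph{$\cap$-closed}, or \emph{$\cup$-closed}, if this holds for every operator of type $\cap$, or of type $\cup$, respectively.
\end{definition}

The word `operator' always refers to a query machine.
The sets $\Phi(X)$ are those that reduce to $X$ nondeterministically and conjunctively, as in \cite{LLS}.
Operators of type $\cap$ preserve binary intersections, and operators of type $\cup$ preserve binary unions.
A machine whose only possible output is $\emptyset$ has both types, so each of the three closure properties implies $\NP$-hardness.

\begin{lemma}\label{l:basic}
\leavevmode
\begin{itemize}
\item[(1)] Let $\Phi$ be an operator. If $X\lem Y$ and $Z\lem\Phi(X)$, then $Z=\Phi'(Y)$ for an operator $\Phi'$, which has type $\cap$ or $\cup$ whenever $\Phi$ does.
\item[(2)] The three closure properties are invariant under $\eqm$.
\item[(3)] A set is closed iff it is both $\cap$-closed and $\cup$-closed.
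\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $f$ reduce $X$ to $Y$ and let $g$ reduce $Z$ to $\Phi(X)$.
On input $v$, run the machine on $g(v)$ and replace its output $Q$ with $f[Q]$.
This preserves both types.
Item (2) follows.

(3) Let $X$ have both properties.
The set $X'$ of codes of finite subsets of $X$ is obtained from $X$ by a deterministic machine, which has type $\cap$.
So $X'\lem X$.
For any operator $\Phi$, the set $\Phi(X)$ is obtained from $X'$ by an operator of type $\cup$, whose single query is the code of $Q$.
By (1), it is obtained from $X$ by an operator of type $\cup$, and hence $\Phi(X)\lem X$.
The converse is trivial.
\end{proof}

For an operator $\Phi$, put
\[
\Phi^\cap(X)=\Phi(W)\cap\bigcap_{w\notin X}\Phi(W\setminus\{w\}),\qquad
\Phi^\cup(X)=\Phi(\emptyset)\cup\bigcup_{w\in X}\Phi(\{w\}).
\]

\begin{lemma}\label{l:parts}
$\Phi^\cap$ is an operator of type $\cap$, and $\Phi^\cup$ is an operator of type $\cup$.
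\end{lemma}

\begin{proof}
Let $N$ be a machine for $\Phi$.
To obtain $\Phi^\cup$, reject whenever the output has more than one element.

By definition, $v\in\Phi^\cap(X)$ iff $N(v)\ne\emptyset$ and each $w\notin X$ is omitted by some output.
The latter condition says that $Q_0=\bigcap N(v)$ is included in $X$.
The new machine runs $N$ to obtain some $Q$ and guesses $Q'\subseteq Q$.
For each $w\in Q\setminus Q'$ it runs $N$ again, and rejects unless that run outputs a set omitting $w$.
It then outputs $Q'$.
All its outputs include $Q_0$, and if $N(v)\ne\emptyset$, then $Q_0$ is one of them.
\end{proof}

\begin{lemma}\label{l:least}
Let $N$ have type $\cap$.
In polynomial time with an $\NP$ oracle, one can decide whether $N(v)\ne\emptyset$ and, if so, compute its least element.
\end{lemma}

\begin{proof}
Find one output $Q$ by prefix search on computations.
Then delete each $w\in Q$ for which the oracle reports an output omitting $w$.
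\end{proof}

\section{Closure properties of satisfiability}\label{s:closure}

We simulate a query machine by a single term that does not depend on the algebra.
The first step is a form of Tseitin's transformation \cite{Tseitin}.
It has to respect positive satisfiability as well, where the defining equivalences need not have the value $1$.

Let $\Gamma_n$ be the set of the terms
\[
y_i,\qquad y_i\equiv0,\qquad y_i\equiv1,\qquad y_i\equiv(y_j\circ y_k),
\]
where $1\le i,j,k\le n$ and $\circ\in\{\cdot,\to,\wedge,\vee\}$.
It has $O(n^3)$ elements.

\begin{lemma}\label{l:flat}
From a finite set $Q$ of terms one can compute, in polynomial time, a set $\Delta_Q\subseteq\Gamma_n$, with $n$ linear in the size of $Q$, whose product $\delta_Q$ has the following properties in every nontrivial $\FLew$-algebra $\alg A$:
\begin{itemize}
\item[(1)] $\delta_Q\in\SAT(\alg A)$ iff $Q\subseteq\SAT(\alg A)$;
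\item[(2)] if $\alg A$ is a chain or $|Q|\le1$, then $\delta_Q\in\SATPOS(\alg A)$ iff $Q\subseteq\SATPOS(\alg A)$.
\end{itemize}
\end{lemma}

\begin{proof}
Rename the variables as $y_1,y_2,\dots$ so that no two members of $Q$ share a variable, and let $\varphi$ be the meet of the resulting terms.
Then (1) and (2) hold with $\varphi$ in place of $\delta_Q$.

Attach a variable $y_\theta$ to each \emph{occurrence} $\theta$ of a subterm of $\varphi$.
If $\theta$ is a variable, $y_\theta$ is that variable; otherwise $y_\theta$ is the next unused one.
The \emph{definition} of $\theta$ is $y_\theta\equiv\theta$ if $\theta$ is a constant, and $y_\theta\equiv(y_{\theta'}\circ y_{\theta''})$ if $\theta$ is $\theta'\circ\theta''$.
Let $\Delta_Q$ consist of $y_\varphi$ and all these definitions, which are pairwise distinct.

Write $a\leftrightarrow b$ for $(a\to b)\wedge(b\to a)$, so that $(a\equiv b)\le(a\leftrightarrow b)$.
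Residuation gives
\[
(a\leftrightarrow b)\cdot(b\leftrightarrow c)\le a\leftrightarrow c,\qquad
(a\leftrightarrow a')\cdot(b\leftrightarrow b')\le(a\circ b)\leftrightarrow(a'\circ b')
\]
for each of the four operations.
By induction, the product of the definitions of the occurrences within $\theta$ is at most $y_\theta\leftrightarrow\theta$.
Hence $\delta_Q\le y_\varphi\cdot(y_\varphi\leftrightarrow\varphi)\le\varphi$ under every assignment.
Equality holds when each $y_\theta$ is given the value of $\theta$.
So $\delta_Q$ is (positively) satisfiable iff $\varphi$ is.
\end{proof}

The next lemma selects among exponentially many terms $\delta_Q$.
Its item (2) extends the distributivity argument used for $(\cdot,\vee)$-terms in \cite[Section 7]{HS}.

\begin{lemma}\label{l:select}
For every query machine $N$ there is a polynomial-time computable map $v\mapsto\xi_v(\bar b,\bar y)$ from strings to terms such that the following hold in all $\FLew$-algebras:
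\begin{itemize}
\item[(1)] for each tuple $\beta$ of zeros and ones, $\xi_v(\beta,\bar y)$ is equivalent to $0$ or to $\delta_Q$ for some $Q\in N(v)$, and every $Q\in N(v)$ occurs in this way;
\item[(2)] $\xi_v(\bar b,\bar y)\le\bigvee_{Q\in N(v)}\delta_Q(\bar y)$;
\item[(3)] $\xi_v(\bar b,\bar y)\le b\vee\neg b$ for each variable $b$ in $\bar b$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $n$, polynomial in $|v|$, such that $\Delta_Q\subseteq\Gamma_n$ for all $Q\in N(v)$.
Take a variable $b_\gamma$ for each $\gamma\in\Gamma_n$.
The relation `$\Delta=\Delta_Q$ for some $Q\in N(v)$' between $v$ and $\Delta$ is in $\NP$.
The proof of Cook's theorem therefore yields, in polynomial time, a classical CNF $C_v$ in variables $\bar b$, comprising the $b_\gamma$ and auxiliary ones, with the following property.
As $\beta$ ranges over the satisfying assignments of $C_v$, the set $\{\gamma\mid\beta(b_\gamma)=1\}$ ranges over exactly the sets $\Delta_Q$ with $Q\in N(v)$.

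Add to $C_v$ the clause $b\vee\neg b$ for each $b$ in $\bar b$, read its conjunctions as multiplications, and put
\[
\xi_v=C_v\cdot\prod_{\gamma\in\Gamma_n}(\neg b_\gamma\vee\gamma).
\]
Items (1) and (3) are immediate.

For (2), distribute multiplication over the displayed joins and those of $C_v$.
Then $\xi_v$ becomes a join of products, each obtained by choosing one disjunct from every factor.
A product that contains both $b$ and $\neg b$, for some $b$ in $\bar b$, equals $0$.
In any other product, the chosen literals determine a classical assignment $\beta$.
It is total because of the added clauses, and it satisfies $C_v$.
Let $\{\gamma\mid\beta(b_\gamma)=1\}=\Delta_Q$ with $Q\in N(v)$.
For $\gamma\in\Delta_Q$, the disjunct chosen from $\neg b_\gamma\vee\gamma$ must be $\gamma$.
So the product is at most $\delta_Q$.
\end{proof}

\begin{theorem}\label{t:simulation}
Let $N$ be a query machine with operator $\Phi$, and let $\xi_v$ be as above.
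For every nontrivial $\FLew$-algebra $\alg A$ and every string $v$:
\begin{itemize}
\item[(1)] if $\alg A$ is a chain or $N$ has type $\cap$, then $v\in\Phi(\SAT(\alg A))$ iff $\xi_v\in\SAT(\alg A)$;
\item[(2)] if $\alg A$ is a chain or $N$ has type $\cup$, then $v\in\Phi(\SATPOS(\alg A))$ iff $\xi_v\in\SATPOS(\alg A)$.
\end{itemize}
\end{theorem}

\begin{proof}
The left-to-right implications follow from Lemma~\ref{l:flat} and Lemma~\ref{l:select}(1).

If $\xi_v$ has a nonzero value, then by Lemma~\ref{l:select}(2) so does some $\delta_Q$ with $Q\in N(v)$.
If $\xi_v$ has the value $1$ in a chain, then so does some $\delta_Q$, since the join is finite.
By Lemma~\ref{l:flat}, this proves (2), and it proves (1) for chains.

Finally, let $N$ have type $\cap$ and suppose that an assignment in $\alg A$ gives $\xi_v$ the value $1$.
By Lemma~\ref{l:select}(3) and Fact~\ref{f:decomposition}, we may write $\alg A$ as a product of nontrivial algebras $\alg A_j$ so that all coordinates of the values of $\bar b$ are $0$ or $1$.
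By Lemma~\ref{l:select}(1), for each $j$ there is $Q_j\in N(v)$ such that $\delta_{Q_j}\in\SAT(\alg A_j)$, that is, $Q_j\subseteq\SAT(\alg A_j)$.
The least element of $N(v)$ is included in every $Q_j$.
Hence it is included in $\bigcap_j\SAT(\alg A_j)=\SAT(\alg A)$.
\end{proof}

\begin{corollary}\label{c:necessary}
Let $\alg A$ be a nontrivial $\FLew$-algebra.
Then $\SAT(\alg A)$ is $\cap$-closed and $\SATPOS(\alg A)$ is $\cup$-closed.
If $\alg A$ is a chain, both sets are closed.
\end{corollary}

\section{Rational MV-chains}\label{s:MV}

We turn to the converse.
Sets of primes are used in \cite[Section 6]{HS} to distinguish continuum many subalgebras of $\stL$.
We use the same source of information, and we show that a term can extract no more from it than a query machine can.
The first lemma rests on a density argument that also underlies linear programming over the dyadic rationals \cite{ACGT}.

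\begin{lemma}\label{l:denominator}
There is a nondeterministic polynomial-time machine that takes a term $\varphi$ and outputs positive integers, with the following property.
For every dense subgroup $G$ of $\QQ$ containing $1$, the term $\varphi$ is satisfiable in $G\cap[0,1]$ iff $1/d\in G$ for some output $d$.
\end{lemma}

\begin{proof}
Take a real variable for each of the $n$ subterms of $\varphi$.
Consider the statement that these variables are the values of the subterms under a satisfying assignment in $\stL$.
It is a Boolean combination $F$, of polynomial size, of linear equations and inequalities.
The term is satisfiable in $G\cap[0,1]$ iff some cell of $F$ meets $G^n$.

Guess a cell $P$ of $F$, and write $\aff P$ as $E\bar x=\bar c$ with an integer matrix $E$ of full row rank $k$.
Using the Hermite normal form, compute in polynomial time a unimodular matrix $U$ such that $EU=(H\ \,0)$, where $H$ is a nonsingular $k\times k$ matrix \cite{KB,Schrijver}.
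Then $UG^n=G^n$ and
\[
\aff P=\{U\bar z\mid(z_1,\dots,z_k)=H^{-1}\bar c\}.
\]
Output the least common denominator $d$ of the entries of $H^{-1}\bar c$.
Together with $1$, these entries generate the group $\frac1d\mathbb Z$.
Thus, if $1/d\notin G$, then $G^n$ misses $\aff P$.
If $1/d\in G$, then $G^n\cap\aff P$ is dense in $\aff P$, because $z_{k+1},\dots,z_n$ may be chosen freely in $G$.
In that case $G^n$ meets $P$.
\end{proof}

For $k\ge2$, the only solution of $z=(\neg z)^{k-1}$ in $\stL$ is $1/k$.
Repeated squaring makes this definition short; cf.\ \cite{Hajek06}.
Write $k-1=\sum_{i\in D}2^i$ in binary and put
\[
\kappa_k=(z_0\equiv\neg z)\cdot\prod_{i<\max D}(z_{i+1}\equiv z_i\cdot z_i)\cdot\Bigl(z\equiv\prod_{i\in D}z_i\Bigr).
\]
This term is computable in time polynomial in $\log k$.
It has exactly one satisfying assignment in $\stL$, and there $z=1/k$.
It is satisfiable in a subalgebra of $\stL$ iff that subalgebra contains $1/k$.

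For a set $R$ of primes, let $R^*$ be the subalgebra of $\stL$ generated by $\{1/p\mid p\in R\}$.
It is asked in \cite{HS} whether $\SAT(R^*)$ is decidable whenever $R$ is.

\begin{corollary}\label{c:primes}
$\SAT(R^*)$ is decidable iff $R$ is decidable, and it is in $\NP$ iff $R$ is in $\NP$.
\end{corollary}

\begin{proof}
If $R$ is finite, so is $R^*$, and both sets are in $\NP$.
Otherwise $R^*=G\cap[0,1]$ for the dense group $G=\sum_{p\in R}\frac1p\mathbb Z$.
Here $1/d\in G$ iff $d$ is a product of distinct members of $R$.
Thus the terms $\kappa_p$ give $R\lem\SAT(R^*)$.
Conversely, obtain $d$ from Lemma~\ref{l:denominator}, guess a factorization of $d$ into distinct primes, and output the set of factors.
This is a query machine whose operator takes $R$ to $\SAT(R^*)$.
Operators preserve both decidability and membership in $\NP$.
\end{proof}

By Ingham's theorem \cite{Ingham}, there is an integer $c\ge1$ such that a prime lies between $k^3$ and $(k+1)^3$ for every $k\ge c$.
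For $w\in W$, let $R_w$ be the set of primes between $(c+m(w))^3$ and $(c+m(w)+1)^3$.
These sets are nonempty and pairwise disjoint, and their members are odd and have length $\Theta(|w|+1)$.
Given an integer $p$, one can find in polynomial time the string $w$, if any, with $p\in R_w$; here we use that primality is in $\mathrm P$ \cite{AKS}.

For $Y\subseteq W$, let $G_Y$ be the group of the rationals whose reduced denominators have no prime factor in $\bigcup_{w\notin Y}R_w$.
It contains the dyadic rationals, so it is dense.
Let $\alg M_Y$ be the MV-chain $G_Y\cap[0,1]$.
In particular, $\alg M_W=\QQ\cap[0,1]$.

\begin{theorem}\label{t:MV}
There are an operator $\Phi$ and a polynomial-time computable map $w\mapsto\mu_w$ such that, for every $Y\subseteq W$ and every $w\in W$,
\[
\SAT(\alg M_Y)=\Phi(Y),\qquad\text{and}\qquad\mu_w\in\SAT(\alg M_Y)\ \text{ iff }\ w\in Y.
\]
\end{theorem}

\begin{proof}
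The machine for $\Phi$ obtains $d$ from Lemma~\ref{l:denominator} and guesses and verifies its prime factorization.
It outputs the set of those $w$ for which $R_w$ contains a factor of $d$.
This set is included in $Y$ iff $1/d\in G_Y$.

Next, consider the machine that, on input $w$, guesses $p\in R_w$ and outputs $\{\kappa_p\}$.
Its operator takes $\SAT(\alg M_Y)$ to $Y$.
Let $\mu_w$ be the term $\xi_w$ for this machine, and apply Theorem~\ref{t:simulation}(1) to the chain $\alg M_Y$.
\end{proof}

\section{Left-continuous t-norms}\label{s:tnorm}

Positive satisfiability is $\NP$-complete in every nontrivial MV-algebra \cite{CH,HS}, so it calls for other examples.
We replace countably many points of $\stL$ with intervals, in a way related to the construction of Jenei and Montagna \cite{JM}.
The information will be carried by the distances between these points.

Let $B$ be a countable set with $\{0,1\}\subseteq B\subseteq[0,1]$.
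Order the set
\[
C(B)=\{(r,s)\in[0,1]^2\mid s=0\text{ or }r\in B\}
\]
lexicographically, with bounds $0=(0,0)$ and $1=(1,1)$.
Put $\pi(r,s)=r$.
Let $\lambda(r)$ and $\rho(r)$ be the least and the greatest element of $\pi^{-1}(r)$, so that $\lambda(r)<\rho(r)$ iff $r\in B$.
Put $e=\lambda(1)$ and define
\begin{align*}
x\cdot y&=\begin{cases}
\min(x,y)&\text{if }\max(x,y)>e,\\
\lambda(\pi x\odot\pi y)&\text{otherwise,}
\end{cases}\\
x\to y&=\begin{cases}
1&\text{if }x\le y,\\
y&\text{if }x>y\text{ and }x>e,\\
\min(e,\rho(\pi x\Rightarrow\pi y))&\text{if }y<x\le e.
\end{cases}
\end{align*}
Denote the resulting algebra by $\alg C(B)$.

\begin{lemma}\label{l:standard}
$\alg C(B)$ is isomorphic to a standard chain, and $\pi$ is a homomorphism onto $\stL$.
\end{lemma}

\begin{proof}
Multiplication is commutative, has the unit $1$, and satisfies $x\cdot y\le\min(x,y)$.
It is associative on $[0,e]$ because $\odot$ is associative.
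If the largest of three factors exceeds $e$, both bracketings give the product of the other two.

We check that $z\cdot x\le y$ iff $z\le x\to y$.
If $x\le y$, both hold.
If $x>y$ and $x>e$, then $z\cdot x=\min(z,x)$ and both say that $z\le y$.
Let $y<x\le e$.
Both fail for $z>e$.
For $z\le e$, both are equivalent to $\pi z\odot\pi x\le\pi y$.
Inspection of the cases also shows that $\pi$ preserves the operations.

The order is complete.
Indeed, let $Z$ be a nonempty subset and put $r=\sup\pi[Z]$.
If $Z$ meets $\pi^{-1}(r)$, its supremum is computed there; otherwise it is $\lambda(r)$.
The countable set $(\QQ\cap[0,1])\times\{0\}\,\cup\,B\times(\QQ\cap[0,1])$ has a member strictly between any two distinct elements.
Hence the order is isomorphic to $[0,1]$.
\end{proof}

Write $\iota(x)$ for $\neg\neg x\to x$.
We record four consequences of the definitions.

\begin{fact}\label{f:calc}
The following hold in $\alg C(B)$.
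\begin{itemize}
\item[(1)] If $x>0$, then $\neg x\le e$. If $x>e$, then $\neg x=0$. Moreover, $\neg e=\rho(0)>0$.
\item[(2)] $\neg e\cdot(e\to x)>0$ iff $\pi x=1$.
\item[(3)] $\iota(x)\ge e$ for all $x$.
\item[(4)] If $\iota(x)=e$, then $\pi x\in B$. If $r\in B$ and $0<r<1$, then $\iota(\lambda(r))=e$.
\end{itemize}
\end{fact}

\begin{proof}
Item (1) is read off the definition.
For (2), note that $\rho(0)\cdot u>0$ iff $u>e$, and that $e\to x>e$ iff $e\le x$.
Item (3) holds because $\pi\iota(x)=1$.
For (4), recall that $0,1\in B$.
If $0<\pi x<1$, then $\neg x=\rho(1-\pi x)$ and $\neg\neg x=\rho(\pi x)$.
Hence $\iota(x)$ is $e$ if $x<\rho(\pi x)$, and it is $1$ otherwise.
\end{proof}

For $w\in W$, put $q_w=1/(m(w)+2)$.
These numbers are distinct and lie in $(0,1/3]$.
We want a set of irrationals in which the distance $q_w$ occurs just for $w\in Y$.
Terms can also test other linear relations between its points, and they can test non-membership.
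The set must therefore be chosen so that such tests reveal nothing further.

\begin{definition}
A \emph{pattern} is a triple $(P,I,J)$, where $P\subseteq[0,1]^n$ is a cell and $I,J\subseteq\{1,\dots,n\}$.
A set $S$ \emph{realizes} it if some $\bar a\in P$ has $a_i\in S$ for all $i\in I$ and $a_j\notin S$ for all $j\in J$.
For $Y\subseteq W$, the pattern is \emph{$Y$-admissible} if
\begin{itemize}
\item[(a)] no coordinate $x_i$ with $i\in I$ is constant on $P$;
\item[(b)] no form $x_i-x_j$ with $i\in I$ and $j\in J$ is identically zero on $P$;
\item[(c)] whenever $i,j\in I$ and $x_i-x_j$ has the constant value $q_w$ on $P$, one has $w\in Y$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:generic}
For each $Y\subseteq W$ there is a countable set $S_Y\subseteq(0,1)\setminus\QQ$ that realizes exactly the $Y$-admissible patterns.
\end{lemma}

\begin{proof}
Enumerate the $Y$-admissible patterns as $(P_k,I_k,J_k)$, $k\in\mathbb N$.
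We choose points $\bar a^k\in P_k$ recursively.
Let $V_k$ be the $\QQ$-linear span of $1$ and all coordinates of $\bar a^0,\dots,\bar a^{k-1}$; it is countable.
Choose $\bar a^k$ so that every form $x_i$ or $x_i-x_j$ that is not constant on $P_k$ has at $\bar a^k$ a value outside $V_k$.
This excludes countably many proper affine subspaces of $\aff P_k$, and these cannot cover its nonempty open subset $P_k$.
Put
\[
S_Y=\{a^k_i\mid k\in\mathbb N,\ i\in I_k\}.
\]
By (a), we have $a^k_i\notin V_k$ for $i\in I_k$.
In particular, $S_Y$ consists of irrationals.

We show that $\bar a^k$ witnesses the $k$-th pattern.
Suppose that $a^k_j=a^l_i$ with $j\in J_k$ and $i\in I_l$.
If $l>k$, then $a^l_i\in V_l$, which is false.
If $l<k$, then $a^k_j\in V_k$, so $x_j$ is constant on $P_k$ and $a^k_j$ is rational, whereas $a^l_i$ is not.
If $l=k$, then $x_i-x_j$ has the value $0\in V_k$ at $\bar a^k$.
It is then identically zero on $P_k$, contrary to (b).

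Conversely, a pattern realized by $S_Y$ satisfies (a), as $S_Y$ contains no rationals, and it clearly satisfies (b).
For (c), suppose that $a^k_i-a^l_j=q_w$ with $i\in I_k$ and $j\in I_l$.
If $k>l$, then $a^k_i\in V_k$, and if $k<l$, then $a^l_j\in V_l$.
So $k=l$.
The form $x_i-x_j$ has a rational value at $\bar a^k$, hence it is constantly $q_w$ on $P_k$.
Admissibility of the $k$-th pattern gives $w\in Y$.
\end{proof}

Fix such a set for each $Y$ and put
\[
\alg T_Y=\alg C(S_Y\cup\{0,1\}),\qquad\alg T'_Y=\alg C(S_Y\cup\{0,1/3,1\}).
\]

\begin{theorem}\label{t:tnorm}
Each of the maps
\[
Y\mapsto\SATPOS(\alg T_Y),\qquad Y\mapsto\SATPOS(\alg T'_Y),\qquad Y\mapsto\SAT(\alg T'_Y)
\]
is an operator.
Moreover, there is a polynomial-time computable map $w\mapsto\tau_w$ such that, for every $Y$ and $w$, the following are equivalent:
$w\in Y$; $\tau_w\in\SATPOS(\alg T_Y)$; $\tau_w\in\SATPOS(\alg T'_Y)$.
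\end{theorem}

\begin{proof}
Given $\varphi$, take real variables $r_\theta,s_\theta$ for each subterm $\theta$.
Consider the statement that the pairs $(r_\theta,s_\theta)$ belong to the algebra, that they are the values of the subterms under an assignment, and that the value of $\varphi$ is nonzero (or is $1$, for the third map).
This is a Boolean combination $F$ of linear equations, linear inequalities and atoms $r_\theta\in S_Y$.
To see this, note that $\rho$ is only applied to the first coordinate $r_\theta$ of the result of an implication.
The second coordinate of $\rho(r_\theta)$ is $1$ if $r_\theta\in B$, and $0$ otherwise.
The formula $F$ has polynomial size, and its form does not depend on $Y$.

The machine guesses the truth values of the atoms $r_\theta\in S_Y$, and then a cell $P$ of the remaining formula.
This gives a pattern $(P,I,J)$, where $I$ and $J$ record the atoms guessed true and false.
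The formula $F$ has a solution iff $S_Y$ realizes one of these patterns.
The machine rejects unless (a) and (b) hold, and it outputs the set of the strings $w$ that (c) requires to be in $Y$.
All this takes polynomial time.
By Lemma~\ref{l:generic}, its operator is the required map.

For the second assertion, let $z$ be the variable that $\kappa_{m(w)+2}$ forces to be $q_w$.
With new variables $x$ and $y$, put
\begin{align*}
\psi_w&=\kappa_{m(w)+2}\cdot(\neg(x\to y)\equiv z)\cdot(\neg y\to y),\\
\chi&=\iota(x)\vee\iota(y),\\
\tau_w&=\neg\chi\cdot(\chi\to\psi_w).
\end{align*}
In $\stL$, values of $x$ and $y$ extend to an assignment satisfying $\psi_w$ iff $x-y=q_w$ and $y\ge1/2$.
In $\alg C(B)$, Fact~\ref{f:calc}(1)--(3) shows that $\tau_w>0$ iff $\iota(x)=\iota(y)=e$ and $\pi\psi_w=1$.

Suppose that this happens in $\alg T_Y$ or in $\alg T'_Y$.
Then $\pi x,\pi y\in B$ by Fact~\ref{f:calc}(4).
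As $\pi$ is a homomorphism, $\pi x-\pi y=q_w$ and $1/2\le\pi y<1$.
The set $B$ has no rational point in $[1/2,1)$, so $\pi y$ is irrational, and therefore so is $\pi x$.
Thus $S_Y$ realizes the pattern
\[
\bigl(\{(a_1,a_2)\mid a_1-a_2=q_w,\ 1/2<a_2,\ a_1<1\},\ \{1,2\},\ \emptyset\bigr).
\]
Conversely, let $(a_1,a_2)$ witness this pattern.
Extend $x=a_1$, $y=a_2$ to an assignment satisfying $\psi_w$ in $\stL$, and apply $\lambda$ to all the values.
Then $\pi\psi_w=1$, and $\iota(x)=\iota(y)=e$ by Fact~\ref{f:calc}(4).
So $\tau_w>0$.
Finally, the displayed pattern is $Y$-admissible iff $w\in Y$.
\end{proof}

The point $1/3$ decides whether full satisfiability has access to the encoded set.

\begin{lemma}\label{l:third}
For every $Y\subseteq W$:
\begin{itemize}
\item[(1)] $\alg M_W$ embeds in $\alg T_Y$;
\item[(2)] $\SATPOS(\alg T'_Y)\lem\SAT(\alg T'_Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
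(1) Send $1$ to $1$ and each rational $r<1$ to $\lambda(r)$.
This preserves the bounds, the order and multiplication.
The only nontrivial case for implication is $r'<r<1$.
There $t=r\Rightarrow r'$ is a rational in $(0,1)$, so $\lambda(r)\to\lambda(r')=\rho(t)=\lambda(t)$.

(2) Let $\sigma(u)$ be the term $\neg u\equiv u\cdot u$.
If $\pi u\ne2/3$, then $\pi\sigma(u)<1$, so $\sigma(u)<e$.
If $\pi u=2/3$, then $\neg u=\rho(1/3)>\lambda(1/3)=u\cdot u$, so $\sigma(u)=e$.
Thus $e$ is the largest value of $\sigma$ in $\alg T'_Y$.
Map $\varphi$ to $\neg\varphi\to\sigma(u)$, with $u$ new.
If $\varphi$ has a nonzero value, this term is satisfiable by Fact~\ref{f:calc}(1).
Otherwise it is equivalent to $\sigma(u)$, which is not satisfiable.
\end{proof}

\section{The degrees of satisfiability and positive satisfiability}\label{s:degrees}

We combine the two encodings with the closure properties, beginning with chains.

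\begin{theorem}\label{t:chains}
For a set $X\subseteq W$, the following are equivalent:
\begin{itemize}
\item[(1)] $X$ is closed;
\item[(2)] $X\eqm\SAT(\alg A)$ for a nontrivial chain $\alg A$;
\item[(3)] $X\eqm\SATPOS(\alg A)$ for a nontrivial chain $\alg A$;
\item[(4)] $X\eqm\SAT(\alg A)$ for a subalgebra $\alg A$ of the MV-chain $\QQ\cap[0,1]$;
\item[(5)] $X\eqm\SAT(\alg A)\eqm\SATPOS(\alg A)$ for a standard chain $\alg A$;
\item[(6)] $X\eqm\SAT(\alg A)\eqm\SATPOS(\alg B)$ for nontrivial $\FLew$-algebras $\alg A$ and $\alg B$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (1).
By Theorems~\ref{t:MV} and~\ref{t:tnorm} and Lemma~\ref{l:third}(2), the set $X$ reduces to each of $\SAT(\alg M_X)$, $\SATPOS(\alg T'_X)$ and $\SAT(\alg T'_X)$.
Each of these is the value of an operator at $X$, so it reduces to $X$.
This gives (4) and, with Lemma~\ref{l:standard}, also (5).

Clearly (4) implies (2), and (5) implies (3) and (6).
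Each of (2), (3) and (6) implies (1), by Corollary~\ref{c:necessary} and Lemma~\ref{l:basic}.
\end{proof}

For general algebras we pass to products. Put
\[
\alg M^X=\alg M_W\times\prod_{w\notin X}\alg M_{W\setminus\{w\}},\qquad
\alg T^Y=\alg T_\emptyset\times\prod_{w\in Y}\alg T_{\{w\}}.
\]
From now on, $\Phi$ is the operator $Y\mapsto\SAT(\alg M_Y)$ and $\Psi$ is the operator $Y\mapsto\SATPOS(\alg T_Y)$.

\begin{lemma}\label{l:products}
Let $X,Y\subseteq W$ be arbitrary and let $\alg A=\alg M^X\times\alg T^Y$. Then
\begin{align*}
X&\lem\SAT(\alg A)=\SAT(\alg M^X)=\Phi^\cap(X),\\
Y&\lem\SATPOS(\alg A)=\SATPOS(\alg T^Y)=\Psi^\cup(Y).
\end{align*}
\end{lemma}

\begin{proof}
We use Fact~\ref{f:products} throughout.
The last equality in each line follows from the definitions of $\Phi^\cap$ and $\Psi^\cup$.
By Lemma~\ref{l:third}(1), every factor of $\alg M^X$ embeds in every factor of $\alg T^Y$.
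This gives the first equality in each line.

By Theorem~\ref{t:MV}, the term $\mu_v$ is satisfiable in all factors of $\alg M^X$ iff $v$ differs from every $w\notin X$, that is, iff $v\in X$.
By Theorem~\ref{t:tnorm}, the term $\tau_v$ is positively satisfiable in some factor of $\alg T^Y$ iff $v\in Y$.
\end{proof}

\begin{theorem}\label{t:main}
For sets $X,Y\subseteq W$, the following are equivalent:
\begin{itemize}
\item[(1)] $X$ is $\cap$-closed and $Y$ is $\cup$-closed;
\item[(2)] $X\eqm\SAT(\alg A)$ and $Y\eqm\SATPOS(\alg A)$ for a nontrivial $\FLew$-algebra $\alg A$;
\item[(3)] the same holds for a nontrivial MTL-algebra $\alg A$.
\end{itemize}
Moreover, every $\cap$-closed set is many-one equivalent to $\SAT(\alg A)$ for an MV-algebra $\alg A$, and every $\cup$-closed set to $\SATPOS(\alg A)$ for a product $\alg A$ of standard chains.
\end{theorem}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Corollary~\ref{c:necessary} and Lemma~\ref{l:basic}(2).

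If $X$ is $\cap$-closed, then $\Phi^\cap(X)\lem X$ by Lemma~\ref{l:parts}.
Hence $X\eqm\SAT(\alg M^X)$ by Lemma~\ref{l:products}.
In the same way, $Y\eqm\SATPOS(\alg T^Y)$ if $Y$ is $\cup$-closed.
This proves the last sentence.
By Lemma~\ref{l:products} again, (1) implies (3), with $\alg A=\alg M^X\times\alg T^Y$.
\end{proof}

In particular, the satisfiability problem of any nontrivial $\FLew$-algebra is many-one equivalent to that of an MV-algebra.

Up to Turing reductions, $\cap$-closure imposes nothing beyond $\NP$-hardness.
This also settles the Turing degrees of the third problem studied in \cite{HS}, the difference $\SATPOS(\alg A)\setminus\SAT(\alg A)$.
It is shown there that this set, if nonempty, is hard for $\DP$, the class of differences of two $\NP$ sets.

\begin{corollary}\label{c:Turing}
For a set $X\subseteq W$, the following are equivalent:
\begin{itemize}
\item[(1)] $X$ is $\NP$-hard under $\leT$;
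\item[(2)] $X\eqT\SAT(\alg A)$ for a nontrivial $\FLew$-algebra $\alg A$;
\item[(3)] $X\eqT\SATPOS(\alg A)\setminus\SAT(\alg A)$ for an $\FLew$-algebra $\alg A$ in which this difference is nonempty.
\end{itemize}
In (2) and (3), one can take $\alg A$ to be an MV-algebra.
\end{corollary}

\begin{proof}
The known lower bounds show that (2) and (3) imply (1).
Assume (1) and let $\alg A=\alg M^X$.
By Lemmas~\ref{l:products}, \ref{l:parts} and~\ref{l:least}, we have $X\lem\SAT(\alg A)=\Phi^\cap(X)\leT X$.
This is (2).

By Fact~\ref{f:products} and continuity of term functions, $\SATPOS(\alg A)=\SATPOS(\alg M_W)=\SATPOS(\stL)$.
This set is in $\NP$ \cite{Mundici}, so the difference is Turing reducible to $X$.
Conversely, given $\varphi$, let $\alpha=x\wedge\neg x$ with $x$ new.
Then $\alpha\in\SATPOS(\alg A)$ and $\alpha\cdot\alpha=0$.
Since $(\varphi\vee\alpha)^2\le\varphi\le\varphi\vee\alpha$, the term $\varphi\vee\alpha$ is satisfiable iff $\varphi$ is.
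So $\varphi\vee\alpha$ belongs to the difference iff $\varphi\notin\SAT(\alg A)$, and (3) follows.
\end{proof}

\section{Some degrees that occur, and some that do not}\label{s:classes}

For familiar complexity classes, the closure properties are easy to test.

\begin{corollary}\label{c:classes}
\leavevmode
\begin{itemize}
\item[(1)] Let $\mathsf K$ be one of the classes $\Sigma^p_k$ $(k\ge1)$, $\mathrm{PSPACE}$, $\mathrm{EXP}$, $\mathrm{NEXP}$.
There is a rational MV-chain whose satisfiability problem is $\mathsf K$-complete, and a standard chain for which both problems are $\mathsf K$-complete.
\item[(2)] Let $\mathsf K$ be $\Pi^p_k$ or $\Delta^p_k$, with $k\ge2$.
There is an MV-algebra whose satisfiability problem is $\mathsf K$-complete.
Unless the polynomial hierarchy collapses, there is no such chain, and no $\FLew$-algebra has a $\mathsf K$-complete positive satisfiability problem.
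\item[(3)] Unless the polynomial hierarchy collapses, neither $\SAT(\alg A)$ nor $\SATPOS(\alg A)$ is $\DP$-complete for any $\FLew$-algebra $\alg A$.
\end{itemize}
\end{corollary}

\begin{proof}
(1) Operators map each of these classes into itself, so their complete sets are closed.
Apply Theorem~\ref{t:chains}.

(2) By Lemma~\ref{l:least}, operators of type $\cap$ map $\mathsf K$ into itself.
So $\mathsf K$-complete sets are $\cap$-closed, and Theorem~\ref{t:main} applies.
For the negative statements here and in (3), we may disregard the trivial algebra, whose problems are in $\mathrm P$.
Every $\Sigma^p_{j+1}$ set is the value of an operator of type $\cup$ at a $\Pi^p_j$ set.
Hence a $\cup$-closed set that is $\Pi^p_j$-hard is $\Sigma^p_{j+1}$-hard.
A $\cup$-closed $\mathsf K$-complete set would thus give $\Sigma^p_{k+1}\subseteq\Pi^p_k$ or $\Sigma^p_k\subseteq\Delta^p_k$, respectively.

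(3) By the same argument, a $\cup$-closed $\DP$-complete set gives $\Sigma^p_2\subseteq\DP\subseteq\Delta^p_2$.
Now let $X$ be $\cap$-closed and $\DP$-complete, and let $f$ reduce classical unsatisfiability to $X$.
Consider the following machine on pairs $(\alpha,\beta)$ of Boolean formulas.
It may output $\{f(\beta)\}$, and it may output $\emptyset$ after guessing a satisfying assignment for $\alpha$.
It has type $\cap$.
Its operator takes $X$ to the set of pairs in which $\alpha$ is satisfiable or $\beta$ is not, and this set is $\mathrm{coDP}$-complete.
Hence $\DP=\mathrm{coDP}$, which collapses the polynomial hierarchy by Kadin's theorem \cite{Kadin}.
\end{proof}

The difference between the two kinds of degrees does not depend on any conjecture.

\begin{theorem}\label{t:incomparable}
There is a set $X$ such that the degree of $\SAT(\alg M^X)$ contains no positive satisfiability problem, and the degree of $\SATPOS(\alg T^X)$ contains no satisfiability problem, of a nontrivial $\FLew$-algebra.
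\end{theorem}

\begin{proof}
Consider the operators
\[
K(X)=\{w\mid0w\in X\text{ or }1w\in X\},\qquad L(X)=\{w\mid0w\in X\text{ and }1w\in X\},
\]
of types $\cup$ and $\cap$ respectively.
We construct $X$ so that $K(X)\ne\Theta(X)$ for every operator $\Theta$ of type $\cap$, and $L(X)\ne\Theta(X)$ for every operator $\Theta$ of type $\cup$.
We meet these countably many requirements in turn, deciding the membership of finitely many strings at each step.

Let $X_0$ be the set of the strings put into $X$ so far, and choose $w$ such that $0w$ and $1w$ are undecided.
Put $X_1=X_0\cup\{0w\}$, $X_2=X_0\cup\{1w\}$ and $X_3=X_1\cup X_2$.
If $\Theta$ has type $\cap$, then $\Theta(X_0)=\Theta(X_1)\cap\Theta(X_2)$.
So $\Theta$ and $K$ disagree about $w$ at one of $X_0,X_1,X_2$.
If $\Theta$ has type $\cup$, then $\Theta(X_3)=\Theta(X_1)\cup\Theta(X_2)$.
So $\Theta$ and $L$ disagree about $w$ at one of $X_1,X_2,X_3$.
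The disagreement depends on the membership of finitely many strings, and we decide these accordingly.

Suppose $\SAT(\alg M^X)=\Phi^\cap(X)$ were $\cup$-closed.
Since $X$ reduces to it, so would $K(X)$.
By Lemma~\ref{l:basic}(1), we would have $K(X)=\Theta(X)$ with $\Theta$ of type $\cap$, a contradiction.
In the same way, $L$ shows that $\SATPOS(\alg T^X)$ is not $\cap$-closed.
Now apply Corollary~\ref{c:necessary}.
\end{proof}

Finally, the independence in Theorem~\ref{t:main} cannot be achieved with chains.

\begin{theorem}\label{t:dependence}
Let $\alg A$ be a nontrivial chain.
Then $\SAT(\alg A)\lem\SATPOS(\alg A)$, or $\SATPOS(\alg A)$ is recursively enumerable relative to $\SAT(\alg A)$.
Consequently, there are closed sets $X$ and $Y$ such that no nontrivial chain $\alg A$ has $X\eqm\SAT(\alg A)$ and $Y\eqm\SATPOS(\alg A)$.
\end{theorem}

\begin{proof}
Suppose that some $\varphi\in\SATPOS(\alg A)$ has the property that $\varphi\cdot\psi\notin\SATPOS(\alg A)$ for all $\psi\notin\SAT(\alg A)$.
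Then $\psi\mapsto\varphi\cdot\psi$, with the variables of $\psi$ renamed apart from those of $\varphi$, reduces $\SAT(\alg A)$ to $\SATPOS(\alg A)$.

Otherwise, for every $\varphi\in\SATPOS(\alg A)$ there are $\psi\notin\SAT(\alg A)$ and an assignment with $\varphi\cdot\psi>0$.
Under it $\psi\not\le\neg\varphi$, so $\neg\varphi\le\psi$ by linearity, and $\neg\varphi\to\psi$ is satisfiable.
For $\varphi\notin\SATPOS(\alg A)$, the term $\neg\varphi\to\psi$ is equivalent to $\psi$ in $\alg A$.
Thus $\varphi\in\SATPOS(\alg A)$ iff $\neg\varphi\to\psi\in\SAT(\alg A)$ for some $\psi\notin\SAT(\alg A)$.
This gives the enumeration.

For the last sentence, take sets $X_0$ and $Y_0$ neither of which is arithmetical in the other.
Put $X=\SAT(\alg M_{X_0})$ and $Y=\SAT(\alg M_{Y_0})$; these sets are closed.
By Theorem~\ref{t:MV}, $X$ and $X_0$ are computable from each other, and so are $Y$ and $Y_0$.
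Hence both alternatives are excluded.
\end{proof}

\section{Conclusion and further research}

For nontrivial $\FLew$-algebras, the many-one degrees of satisfiability are the $\cap$-closed degrees, and those of positive satisfiability are the $\cup$-closed ones.
Every pair of such degrees occurs in one algebra.
Neither family includes the other, and their intersection is the family of degrees given, for either problem, by nontrivial chains.

Our examples are built from infinite chains, and no finiteness or effectiveness condition was placed on their presentations.
The necessary conditions of Section~\ref{s:closure} hold in every subclass of nontrivial $\FLew$-algebras, but their sufficiency has to be examined for each subclass separately.
For t-norms, left continuity allows every closed degree, whereas continuity allows only the $\NP$-complete one.

\bigskip
\noindent{\bf Unsolved problems.}
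\begin{itemize}
\item Which pairs of closed degrees occur as the degrees of $\SAT(\alg A)$ and $\SATPOS(\alg A)$ for a single chain $\alg A$? Theorem~\ref{t:dependence} gives a necessary condition.
\item Which many-one degrees contain a set $\SATPOS(\alg A)\setminus\SAT(\alg A)$? Corollary~\ref{c:Turing} determines the Turing degrees.
\end{itemize}

\end{document}
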